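# An exactly solvable Elo rule for the Bernoulli model, and its uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krifa, Spinelli and Junca conjectured that the expected Elo ratings of two players converge to their true strengths, and asked for the limit with $N$ players. The conjecture fails for every $C^1$ bonus function and every contractive K-factor. We show that a random rounding of the Elo update repairs it. In the Bradley–Terry model, the new ratings converge to an explicit discrete Gaussian law, for any number of players and any fixed order of play in which every pair keeps meeting. Their bias is at most $13e^{-\pi^2/K}$ for $K\le1$, and is exactly zero after a suitable randomisation of the initial ratings.

We then classify the *regular* rules: zero-sum rules with bounded transfers to the winner, depending only on the rating difference, under which two players forget their initial ratings. If such ratings converge in law, match after match, in every three-player round-robin tournament, then the win probabilities are logistic and the rule is ours, up to units and an even factor. For regular rules with real ratings, even the expected ratings fail to converge for some league and some order of play.

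**AMS Classification:** 60J20, 60J10, 62J15, 62E10

**Key words:** Elo, ranking, bias, reversible Markov chain, discrete Gaussian law, rigidity.

**Contents**

1. Introduction
2. Two players
3. $N=3$ players
4. Tournaments with many players

## 1 Introduction

Elo ratings [10] are meant to estimate hidden strengths. Krifa, Spinelli and Junca [13] simulated players of constant strength and conjectured that the mean rating difference of two players tends to their difference in strength, whatever the K-factor. They left two further questions: what happens with other bonus functions, and what is the "G function" giving the limit of the mean ratings of $N$ players?

Avdeev [3] for two players, and Aldous [1] for any number, proved that the classical system has an equilibrium under random pairing. Cortez and Tossounian [6] proved exponential convergence in Wasserstein distance and an error of order $\sqrt K$, and observed a bias numerically. Olesker-Taylor and Zanetti [14] bounded the error of time-averaged capped ratings, with a bias term that remains at fixed $K$. Such a bias is typical of stochastic gradient methods with constant step [9]. None of these works gives the equilibrium explicitly.

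We ask which rules, and which models of the game, have the limit expected in [13].

- For two players, the conjecture fails for every bonus function in the contractive range (Proposition 2.1).
- For Bradley–Terry players, a randomly rounded Elo rule is exactly solvable for every $N$ and $K$. Its G function is explicit, and it is exactly unbiased from suitable random initial ratings (Theorem 4.1).
- Among regular rules (Section 1.2), it is essentially the only one whose ratings converge in law. The logistic model is forced as well (Theorem 3.1).
- No regular rule with real ratings, deterministic or random, has a G function valid for all leagues and orders of play (Theorem 4.2).
- Under uniform matchmaking, with bounded strengths and $K\le\min(1,1/\ln N)$, the rounded rule is near equilibrium in total variation after $O(K^{-1}\ln(N/K))$ games per player (Theorem 4.3).

The rounding probability has the form of Barker's acceptance rule [4]. Randomised counters were used to estimate one Bernoulli parameter by Samaniego [16]. Product equilibria of conservative particle systems, including discrete Gaussian ones, are classical [5, 15]. Other borrowed arguments are credited where they appear.

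Section 2 treats two players and Section 3 three. Section 4 deals with leagues of any size.

### 1.1 The Elo system and other rules

We use units in which the logistic function is $\sigma(x)=1/(1+e^{-x})$. One unit is $400/\ln10$ chess points.

Let the ratings take values in $\Lambda=\mathbb R$ or $\Lambda=\mathbb Z$. A **rule** is a weakly continuous family $(\nu_d)_{d\in\Lambda}$ of probability laws on a fixed bounded subset of $\Lambda\cap[0,\infty)$. When $i$ beats $j$, a transfer $t$ is drawn from $\nu_{R_i-R_j}$ and
$$R_i\leftarrow R_i+t,\qquad R_j\leftarrow R_j-t .$$
We write $\alpha(d)$ for the mean of $\nu_d$. There are two main examples.

- **The classical rule** is $t=K(1-b(d))$. The bonus function $b$ is a $C^1$ distribution function with $b'>0$ and $b(x)+b(-x)=1$. We assume the contractivity condition $K\sup b'<1$.
- **The rounded rule** is
$$t=K\ \text{ with probability }\ 1-\sigma(d+K),\qquad t=0\ \text{ otherwise}.\tag{1}$$

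The mean transfer in (1) is the classical logistic one, evaluated halfway between the leads $d$ and $d+2K$. Counted in multiples of $K$, (1) is an integer rule with $\alpha(d)=\sigma(-K(d+1))$.

### 1.2 The Bernoulli model

A **link** is a continuous, strictly increasing function $p:\mathbb R\to(0,1)$ with $p(\delta)+p(-\delta)=1$. A **league** consists of $N$ players with strengths $\rho\in\mathbb R^N$. Player $i$ beats player $j$ with probability $p(\rho_i-\rho_j)$, independently of the past. The Bradley–Terry model is $p=\sigma$.

Let $P_{ij}$ be the Markov kernel of one match between $i$ and $j$. Let $Q_\delta$ be the induced kernel on $D=R_i-R_j$, where $\delta=\rho_i-\rho_j$. These kernels preserve bounded continuous functions. The mean gain of player $i$ is
$$m_\delta(D)=p(\delta)\alpha(D)-p(-\delta)\alpha(-D).$$

A rule is **regular** if it satisfies the following two conditions.

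- **(R1)** $\alpha>0$, $\lim_{d\to+\infty}\alpha(d)=0$ and $\liminf_{d\to-\infty}\alpha(d)>0$.
- **(R2)** If $\Lambda=\mathbb R$, then for each $\delta$ the laws $Q_\delta^n(d,\cdot)$ converge weakly to a law $\mu_\delta$ independent of $d$. If $\Lambda=\mathbb Z$, then each $Q_\delta$ is irreducible on the even integers and on the odd integers.

By (R1), $D$ has bounded jumps and an inward drift at infinity. Hence, for each $\delta$ and all small $\varepsilon>0$, there are $\theta<1$ and $C$ such that
$$Q_\delta V\le\theta V+C,\qquad V(d)=e^{\varepsilon|d|}.\tag{2}$$
So equilibria exist and have an exponential moment. When $\Lambda=\mathbb Z$, we write $\mu_\delta$ for the sum of the even and odd equilibria. As a limit of Cesàro means, $\mu_\delta$ is measurable in $\delta$. We shall use repeatedly that a measurable additive function is linear.

The rounded rule is a regular integer rule. The classical rule is a regular real rule. Indeed, its two maps on $D$ have derivative $1-2Kb'\in(-1,1)$. Two trajectories with the same results therefore never move apart, and they contract by a fixed factor at each of their infinitely many visits to a large compact set.

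### 1.3 Round-robin tournaments and calendars

A **calendar** is a sequence of pairs fixed in advance, and $R^n$ is the rating vector after $n$ matches. A calendar is **complete** if each pair occurs infinitely often. A repeated round-robin tournament, updated after each match, is the basic example. Convergence always refers to the whole sequence $(R^n)$, not only to the ends of rounds.

In **matchmaking**, the pairs are instead drawn independently with fixed frequencies $c_{ij}$, where $\sum_{i<j}c_{ij}=1$.

## 2 Two players

### 2.1 The identity $b(\mathbb E D)=\mathbb E\,b(D)$

**Proposition 2.1.** *Take the classical rule with any bonus function $b$ and any $K$ such that $K\sup b'<1$. There are win probabilities $p$, arbitrarily close to $1$, for which the equilibrium difference $D$ satisfies $b(\mathbb ED)>p=\mathbb E\,b(D)$.*

**Proof:** One step is $D'=D+2K(S-b(D))$, with $S$ Bernoulli of parameter $p$. Stationarity gives $\mathbb E\,b(D)=p$. Repeated losses make the difference negative, so $\mathbb P(D<0)>0$.

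Let $p\ge3/4$ and write $x^-=\max(-x,0)$. On $\{D<0\}$,
$$\mathbb E[(D'^-)^2\mid D]\le D^2-K|D|+4K^2 .$$
On $\{D\ge0\}$ we have $(D'^-)^2\le4K^2\mathbf 1_{D'<0}$. Stationarity then yields $\mathbb ED^-\le8K\,\mathbb P(D<0)$.

Let $x_\varepsilon$ maximise $b(x)-\varepsilon x$ on $[0,\infty)$. Put $p=b(x_\varepsilon)$ and $\ell(x)=p+\varepsilon(x-x_\varepsilon)$. Then $p\ge\ell(0)\to1$ as $\varepsilon\to0$. We have $\ell\ge b$ on $[0,\infty)$ and, for small $\varepsilon$, $\ell(x)-b(x)\ge\frac14-\varepsilon|x|$ for $x<0$. Thus, for small $\varepsilon$,
$$\varepsilon(\mathbb ED-x_\varepsilon)=\mathbb E[\ell(D)-b(D)]\ge\left(\tfrac14-8K\varepsilon\right)\mathbb P(D<0)>0.\qquad\square$$

### 2.2 Exponential families of equilibria

Both rigidity theorems end with the next lemma.

**Lemma 2.2.** *Take a regular rule. Let $\gamma$ be a measure with full support in $\Lambda$ such that $\int e^{sx}\gamma(dx)<\infty$ for all real $s$. Suppose that, for some real $\beta$, the measure $e^{\beta\delta x/2}\gamma(dx)$ is invariant under $Q_\delta$ for every $\delta$. Then $\beta>0$, and there is $h>0$ such that every $\nu_d$ is carried by $\{0,h\}$ and $p(\delta)=\sigma(\beta h\delta)$.*

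**Proof:** For real $z$, define two finite measures on $(0,\infty)$ by
$$U_z(dt)=\int e^{-zx/2}\,\nu_x(dt)\,\gamma(dx),\qquad V_z(dt)=\int e^{-zx/2}\,\nu_{-x}(dt)\,\gamma(dx).$$
They are nonzero because $\alpha>0$. Put
$$u_z(s)=\int(1-e^{-st})\,U_z(dt),\qquad v_z(s)=\int(e^{st}-1)\,V_z(dt).$$
Testing the invariance against $e^{-sx/2}$ gives
$$p(\delta)\,u_z(s)=p(-\delta)\,v_z(s),\qquad s=z+\beta\delta.\tag{3}$$
Since $p$ is not constant, $\beta\neq0$.

For $z,s>0$, rewrite (3) as
$$\ln\frac{p(\delta)}{p(-\delta)}=\ln\frac{v_z(s)}{s}-\ln\frac{u_z(z)}{z}+\ln\frac{u_z(z)/z}{u_z(s)/s}.$$
The first term on the right is convex in $\delta$, because $(e^{st}-1)/s=\int_0^te^{sy}dy$. The second does not depend on $\delta$. The third is at most $|\ln(s/z)|$ in absolute value, because $u_z(s)$ increases and $u_z(s)/s$ decreases.

Letting $z\to+\infty$ shows that the left side is a pointwise limit of convex functions. It is also odd, so it is linear. Write it as $\beta h\delta$ with $h$ real.

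For $z=0$, (3) now reads $e^{hs}u_0(s)=v_0(s)$ for all $s$. Let $\tilde U$ be the image of $U_0$ under $t\mapsto h-t$. Uniqueness of Laplace transforms gives
$$|U_0|\,\mathrm{Dirac}_h-\tilde U=V_0-|V_0|\,\mathrm{Dirac}_0,$$
where $|\cdot|$ is the total mass. Each side is a difference of mutually singular positive measures, so $\tilde U=|V_0|\,\mathrm{Dirac}_0$. Thus $U_0$ is concentrated at $h$. It follows that $h>0$, and $\beta>0$ since $p$ increases. Finally, $\nu_x$ is carried by $\{0,h\}$ for $\gamma$-almost every $x$, hence for all $x$ by continuity. $\square$

**Corollary 2.3.** *For a regular real rule, the laws $\mu_\delta$ cannot all be Gaussian with mean $c\delta$ and a common variance.*

**Proof:** The variance would be positive, since $\alpha>0$. By Lemma 2.2, every $Q_\delta^n(0,\cdot)$ would be carried by the closed set $2h\mathbb Z$. Its weak limit could not be Gaussian. $\square$

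## 3 $N=3$ players

**Theorem 3.1 (Classification).** *For a regular rule and a link $p$, the following are equivalent.*

*(a) The ratings converge in law for every league, all initial ratings and every complete calendar.*

*(b) They converge in law for every three-player league, all initial ratings and the round-robin calendar $12,23,31,12,\dots$*

*(c) For every three-player league and every total of the ratings, matchmaking has a stationary law that does not depend on the frequencies.*

*(d) $\Lambda=\mathbb Z$, every transfer is $0$ or $1$, and there are $\beta,K>0$ such that*
$$p(\delta)=\sigma(\beta\delta),\qquad \alpha(d-1)=e^{-Kd}\alpha(-d-1)\quad(d\in\mathbb Z).\tag{4}$$

The second relation in (4) says that $\alpha(d)=s(d+1)\,\sigma(-K(d+1))$ with $s$ even. Up to this factor and the choice of units, (d) is the rounded rule in the Bradley–Terry model.

**Proof:** Clearly (a) implies (b). A limit law in (b) is invariant under each $P_{ij}$, which gives (c). That (d) implies (a) is proved with Theorem 4.1.

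Assume (c). By linearity in the frequencies, the stationary law $\Pi$ is invariant under each $P_{ij}$.

**Real ratings are impossible.** Take the total to be zero. By (R2), under $\Pi$ the variable $U=R_1-R_2$ has law $\mu_{\rho_1-\rho_2}$ and is independent of $V=R_3$. In the same way,
$$R_2-R_3=-(U+3V)/2\quad\text{is independent of}\quad R_1=(U-V)/2 .$$
If two independent variables have two independent linear combinations with no zero coefficient, then they are Gaussian (Darmois–Skitovich, see [11, Section III.4]). So $U$ and $V$ are Gaussian.

The vanishing of the covariance gives $\operatorname{Var}U=3\operatorname{Var}V$, hence $\operatorname{Var}(R_2-R_3)=\operatorname{Var}U$. The two differences of strength are arbitrary, so all the $\mu_\delta$ have the same variance. Their means are additive in $\delta$, hence linear. This contradicts Corollary 2.3.

**Integer ratings.** The kernel $P_{ij}$ acts irreducibly on each lattice line parallel to $e_i-e_j$. On such a line, $\Pi(x)$ is therefore proportional to $\mu_{\rho_i-\rho_j}(x_i-x_j)$. In particular, $\Pi$ charges every point with the given total. Put
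$$\psi(\delta,d)=\ln\frac{\mu_\delta(d+1)}{\mu_\delta(d-1)}.$$
Given $y\in\mathbb Z^3$, choose the total $y_1+y_2+y_3+1$. Then
$$\ln\Pi(y+e_i)-\ln\Pi(y+e_j)=\psi(\rho_i-\rho_j,\,y_i-y_j).$$
Comparing the pairs $12$, $23$ and $13$ shows that $\psi$ is additive on $\mathbb R\times\mathbb Z$. Hence $\psi(\delta,d)=\beta\delta-Kd$ for some constants $\beta,K$. On each parity class,
$$\mu_\delta(x)\ \propto\ e^{\beta\delta x/2}e^{-Kx^2/4},$$
and summability forces $K>0$.

Lemma 2.2 applies with $\gamma(x)=e^{-Kx^2/4}$, and irreducibility gives $h=1$. So $Q_\delta$ is a birth-and-death chain and satisfies detailed balance. For $\delta=0$ this reads
$$\mu_0(d-1)\,\alpha(d-1)=\mu_0(d+1)\,\alpha(-d-1),$$
which is the second relation in (4). $\square$

## 4 Tournaments with many players

### 4.1 The exact solution and the G function

Let the initial ratings $R^0\in\mathbb R^N$ have the same sum as the strengths. Under the rounded rule, the ratings stay in
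$$\mathbb L=\Big\{x\in R^0+K\mathbb Z^N:\ \sum_ix_i=\sum_i\rho_i\Big\}.$$
On this set define
$$\Pi(x)=\frac{e^{-|x-\rho|^2/(2K)}}{\Theta(\rho)},\qquad\Theta(\rho)=\sum_{x\in\mathbb L}e^{-|x-\rho|^2/(2K)}.$$

**Theorem 4.1 (Exact solution).** *Take the rounded rule in the Bradley–Terry model, with $N\ge2$ and $K>0$. Take any calendar in which the pairs that meet infinitely often form a connected graph.*

*(i) The law of $R^n$ converges to $\Pi$, in total variation and with all moments. In particular,*
$$\lim_n\mathbb ER^n=G(\rho):=\rho+K\nabla\ln\Theta(\rho).$$

*(ii) If $K\le1$ and $q=e^{-\pi^2/K}$, then for $i\neq j$ and $M>0$,*
$$|G_i(\rho)-\rho_i|\le13q,\qquad\big|\mathbb E_\Pi(R_i-R_j-\rho_i+\rho_j)^2-2K\big|\le80q,$$
$$\Pi(|R_i-\rho_i|>M)\le4e^{-M^2/(4K)}.\tag{5}$$

*(iii) If the initial ratings are equal, then $\rho_i>\rho_j$ implies $G_i(\rho)>G_j(\rho)$.*

*(iv) If $\sum\rho_i=0$ and $R^0=K\sum_{i<N}U_i(e_i-e_{i+1})$, with $U_i$ independent and uniform on $[0,1]$, then $\lim_n\mathbb ER^n=\rho$.*

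For the chess value of 20 points, the bias in (ii) is below $10^{-33}$ chess points, for a league of any size.

**Proof:** (i) Let $a(d)$ be the probability of a transfer when the winner leads by $d$. We use two facts:

- $a>0$ and $a(d-K)=e^{-d}a(-d-K)$;
- every state has a positive holding probability under each $P_{ij}$.

Both hold for (1). They also hold for every rule in Theorem 3.1(d), after multiplying the ratings by $K$ and the strengths by $\beta$, since (4) gives $\alpha(d)<1$ for $d\ge0$. So this proof also shows that (d) implies (a).

For $y+Ke_j\in\mathbb L$,
$$\frac{P_{ij}(y+Ke_j,\,y+Ke_i)}{P_{ij}(y+Ke_i,\,y+Ke_j)}=\frac{\sigma(\rho_i-\rho_j)\,a(y_i-y_j-K)}{\sigma(\rho_j-\rho_i)\,a(y_j-y_i-K)}=e^{\rho_i-\rho_j-y_i+y_j}=\frac{\Pi(y+Ke_i)}{\Pi(y+Ke_j)}.$$
Thus each $P_{ij}$ is a self-adjoint contraction of $L^2(\Pi)$. By the equality case in Jensen's inequality, $\|P_{ij}f\|<\|f\|$ unless $f$ is constant along the lines parallel to $e_i-e_j$.

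We conclude as in Amemiya and Ando [2]. The densities $f_n$ of $R^n$ with respect to $\Pi$ are bounded by $1/\Pi(R^0)$, so they are relatively compact in $L^2(\Pi)$. Suppose that a subsequence $f_{n_k}$ tends to a nonconstant $f$. Then $\|f_n\|$ decreases to $\|f\|$. By connectedness, some pair that meets infinitely often does not fix $f$.

Let $n_k'\ge n_k$ be the first time at which the next pair does not fix $f$. Then $\|f_{n_k'}-f\|\le\|f_{n_k}-f\|\to0$. Hence $\limsup_k\|f_{n_k'+1}\|<\|f\|$, a contradiction. So $f_n\to1$ boundedly, which proves (i).

(ii) Condition $\Pi$ on the other ratings and put $\delta=\rho_i-\rho_j$. Then $D=R_i-R_j$ lives on a coset $c+2K\mathbb Z$, with weights $e^{-(D-\delta)^2/(4K)}$. By Poisson summation, the sum of these weights is a constant multiple of
$$\vartheta(\delta)=1+2\sum_{k\ge1}q^{k^2}\cos\frac{\pi k(\delta-c)}{K}.$$
The conditional moments are
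$$\mathbb E(D-\delta)=2K\frac{\vartheta'}{\vartheta}(\delta),\qquad\mathbb E(D-\delta)^2=2K+4K^2\frac{\vartheta''}{\vartheta}(\delta),\qquad\mathbb Ee^{s(D-\delta)}=e^{Ks^2}\frac{\vartheta(\delta+2Ks)}{\vartheta(\delta)}.$$
Since $q<10^{-4}$, the first is at most $13q$ in absolute value, the second is within $80q$ of $2K$, and the third is at most $2e^{Ks^2}$. Now
$$R_i-\rho_i=\frac1N\sum_j(R_i-R_j-\rho_i+\rho_j).$$
This gives the bound on the bias. Jensen's inequality gives $\mathbb E_\Pi e^{s(R_i-\rho_i)}\le2e^{Ks^2}$, and (5) follows.

(iii) The coset above is then symmetric about $0$. The weights are an even function of $D$ multiplied by $e^{\delta D/(2K)}$, so $D$ has positive mean when $\delta>0$.

(iv) Let $\mathbb L_0$ be the lattice generated by the vectors $K(e_i-e_{i+1})$. Given $R^0$, the limiting bias is the gradient of a fixed smooth $\mathbb L_0$-periodic function on the zero-sum hyperplane, evaluated at $\rho-R^0$. The vector $R^0$ is uniform on a fundamental domain, so this gradient averages to zero. The bound $f_n\le1/\Pi(R^0)$ justifies exchanging the limit and the average. $\square$

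### 4.2 Real ratings have no G function

Theorem 3.1 concerns laws. For real ratings, first moments already give an obstruction.

**Theorem 4.2.** *For every regular rule with real ratings and every link, there are a finite league and a complete calendar along which, from zero initial ratings, $\mathbb ER^n$ does not converge.*

This covers the classical rule with any bonus function and any contractive $K$, even when the link differs from the bonus function. It does not conflict with Theorem 4.1(iv): on real ratings, the rounded rule remembers $R^0$ modulo $K$ and so violates (R2).

**Proof:** Suppose that the means converge for every league and every complete calendar.

Let $H_{ij}$ be the kernel that keeps $R_i+R_j$ and the other ratings, and redraws $R_i-R_j$ from $\mu_{\rho_i-\rho_j}$. By (R2), it is the weak limit of $P_{ij}^n$. Call a finite product of kernels $P_{ij}$ and $H_{ij}$ a *program*. Programs preserve bounded continuous functions and the existence of an exponential moment. Put $m_{ij}(R)=m_{\rho_i-\rho_j}(R_i-R_j)$.

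**Step 1: if $W$ is a program and $Wm_{ij}$ is constant on $\{\sum R_i=0\}$, then the constant is zero.**

Suppose that it equals $2\varepsilon\ne0$. Start from any law on the hyperplane. Replace the kernels $H$ in $W$, from left to right, by sufficiently long series of matches. After these matches, one more match between $i$ and $j$ changes $\mathbb ER_i$ by at least $|\varepsilon|$. Repeat this forever, inserting a full round each time. The calendar is complete and the means do not converge, contrary to our assumption.

**Step 2: the mean $g(\delta)$ of $\mu_\delta$ is linear.**

Index $2^k$ players by $\{0,1\}^k$. For each coordinate in turn, apply $H$ to all the pairs that differ only in that coordinate. We call this program a *butterfly*. It replaces each rating by the average rating plus a noise independent of the input.

With four players and total zero, the output of a butterfly is thus a fixed law $\tau$. By Step 1, the mean of $R_i-R_j$ under $\tau P_{ij}^n$ does not depend on $n$. By (2), it tends to $g(\rho_i-\rho_j)$. So $\mathbb E_\tau(R_i-R_j)=g(\rho_i-\rho_j)$ for all pairs. Hence $g$ is additive, and $g(\delta)=c\delta$.

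From now on we use the errors $X_i=R_i-c\rho_i$. Their dynamics depends only on differences of strengths. The kernel $H_{ij}$ acts by
$$(X_i,X_j)\ \longmapsto\ \Big(\frac{X_i+X_j}{2}+\xi,\ \frac{X_i+X_j}{2}-\xi\Big),$$
where $\xi$ is independent and centred, with a law $\phi_\delta$ determined by $\delta=\rho_i-\rho_j$. The law $\phi_0$ is symmetric, and it is not a point mass because $\alpha>0$.

**Step 3: independent errors.**

Take $2^k$ players of equal strength. Pair them, apply $H$, keep one player from each pair, and repeat. This *pyramid* leaves the last player with error
$$2^{-k}\sum_iX_i+Z_k,\qquad Z_k=\sum_{l=0}^{k-1}2^{-l}\sum_{n=1}^{2^l}\xi_{l,n},$$
where the $\xi_{l,n}$ are independent with law $\phi_0$. The variables $Z_k$ converge in $L^2$ to a variable $Z$. Its law $\lambda$ is symmetric and has an exponential moment.

We claim that, *in any league started from independent errors of law $\lambda$, every match played after any program has zero mean gain.*

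By adding players and translating the strengths, we may assume that $N$ is a power of two and $\sum\rho_i=0$. Replace player $i$ by a club of $2^k$ players $(i,l)$, all of strength $\rho_i$. Start this large league from any ratings of total zero, and run a butterfly in each column $\{(i,l):i\le N\}$. The average error in each club becomes the mean of $2^k$ independent centred variables with a common law, and no longer depends on the input.

Now run a pyramid in each club. The errors of the $N$ survivors have a law $\tau_k$ independent of the input, and $\tau_k\to\lambda^{\otimes N}$ weakly. For any program $W$ on the survivors, Step 1 gives $\tau_k(Wm_{ij})=0$. Letting $k\to\infty$ proves the claim.

Call a law *reachable* if it is the law of one player's error after a program started from some $\lambda^{\otimes N}$. Disjoint leagues can be run side by side, and the strengths in each can be translated freely. Therefore, if $X$ and $X'$ are independent with reachable laws,
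$$\mathbb E\,m_\delta(c\delta+X-X')=0\qquad\text{for every }\delta.\tag{6}$$

**Step 4: smoothness.**

Choose $t_0>0$ such that $|\hat\phi_0|$ is bounded away from $1$ on $[t_0,2t_0]$. For $|t|\ge t_0$, choose $l$ with $2^{-l}|t|$ in this interval. Then
$$|\hat\lambda(t)|\le|\hat\phi_0(2^{-l}t)|^{2^l}\le e^{-a|t|}$$
for a constant $a>0$. So $\lambda*\lambda$ has a density $f$, and both $\hat f=\hat\lambda^2$ and $\hat f'=2\hat\lambda\hat\lambda'$ decay exponentially. Plancherel's formula gives
$$\|f^{(n)}\|_1\le C\big(\|f^{(n)}\|_2+\|xf^{(n)}\|_2\big)\le C^{n+1}n!\,.$$
Consequently, the functions
$$A=\alpha*\lambda*\lambda,\qquad B(x)=A(-x)$$
are positive, bounded and real analytic.

Moreover, $Z$ has the law of $\xi+(Z'+Z'')/2$, where $Z',Z''$ are independent copies of $Z$. So $\lambda$ also has a density whose derivatives are all integrable. For fixed $\delta$, the function $M(x)=\mathbb E\,m_\delta(c\delta+x-Z)$ therefore has bounded derivatives of all orders.

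**Step 5: $\lambda$ is the only reachable law.**

Suppose that $\lambda'\neq\lambda$ is reachable, and put $\eta=\lambda'-\lambda$. Both laws have exponential moments, so there is a least $r\ge1$ with $\kappa=\int x^r\eta(dx)/r!\neq0$.

Fix $j\ge1$, and run a pyramid on $2^k\ge j$ independent players. Give each of the first $j$ the law $\lambda$ or $\lambda'$, and give the others the law $\lambda$. All the outputs are reachable. Taking the alternating sum of (6) over the $2^j$ choices, with $X'$ of law $\lambda$, gives
$$\int\mathbb E\,M\big(Y_k+2^{-k}(x_1+\dots+x_j)\big)\,\eta(dx_1)\cdots\eta(dx_j)=0,$$
where $Y_k=Z_k+2^{-k}\sum_{i>j}X_i$ converges in law to $Z$.

In Taylor's formula, all terms of order below $rj$ integrate to zero. The left side is thus
$$2^{-krj}\kappa^j\,\mathbb EM^{(rj)}(Y_k)+O\big(2^{-k(rj+1)}\big).$$
Hence $\mathbb EM^{(rj)}(Z)=0$, that is,
$$p(\delta)\,A^{(rj)}(c\delta)=p(-\delta)\,B^{(rj)}(c\delta)\qquad\text{for all }\delta.\tag{7}$$
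This also holds for $j=0$, by (6). Since $A(0)=B(0)>0$, it follows that $c\neq0$, and the analytic function $w=A/B$ is not constant.

Put $u_j=B^{(rj)}$. By (7), $A^{(rj)}=wu_j$ for all $j\ge0$. Differentiating $r$ times gives $(wu_j)^{(r)}=wu_j^{(r)}$. So every $u_j$ solves the same equation
$$rw'u^{(r-1)}+\dots+w^{(r)}u=0 .$$
On an interval where $w'\neq0$, its solutions form a space of dimension $r-1$. Thus $u_0,\dots,u_{r-1}$ are linearly dependent there, and on $\mathbb R$ by analyticity.

So $B$ solves a nontrivial linear differential equation with constant coefficients. Being bounded, it is a finite sum of purely imaginary exponentials. But $B(x)\to0$ as $x\to-\infty$, by (R1). This forces $B=0$, a contradiction.

**Step 6: the equilibria are Gaussian.**

Let $\kappa_r$ be the cumulants of $\lambda$. Apply Step 5 to a single kernel $H_{12}$. It shows that, for every $\delta$, the $r$-th cumulant of $\phi_\delta$ is $(1-2^{1-r})\kappa_r$.

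Next apply $H_{12}H_{23}H_{12}$ to three players of equal strength. The first player ends with error
$$\tfrac38(X_1+X_2)+\tfrac14X_3+\tfrac14\xi+\tfrac12\xi'+\xi'',$$
which must have law $\lambda$. Comparing $r$-th cumulants gives
$$0=\kappa_r\Big[2\big(\tfrac38\big)^r+4^{-r}+(1-2^{1-r})(4^{-r}+2^{-r}+1)-1\Big]=8^{-r}\,(2\cdot3^r-2-4^r)\,\kappa_r .$$
The coefficient is negative for $r\ge3$, so these cumulants vanish. All the $\phi_\delta$ are therefore the same centred Gaussian law. This contradicts Corollary 2.3. $\square$

### 4.3 Matchmaking: how many games are needed

We return to the rounded rule. Let each pair meet at the times of an independent Poisson process of rate $c_{ij}$, so that on average $t$ matches are played by time $t$. Let $\chi$ be the largest constant such that, for every positive vector $f$ with arithmetic mean $\bar f$,
$$\chi\sum_if_i\ln\frac{f_i}{\bar f}\le\sum_{i<j}c_{ij}(f_i-f_j)(\ln f_i-\ln f_j).\tag{8}$$
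For uniform frequencies, Jensen's inequality gives $\chi\ge2/(N-1)$. In general $\chi\ge4\lambda_2/(2+\ln N)$, where $\lambda_2$ is the spectral gap of the graph Laplacian with weights $c_{ij}$ [8, Appendix].

**Theorem 4.3.** *Take the rounded rule in the Bradley–Terry model, with $K\le1$, $R^0=0$, $\sum\rho_i=0$ and $\max|\rho_i|\le B$, where $B\ge1$. There are $c,C>0$, depending only on $B$, such that*
$$\|\mathrm{law}(R^t)-\Pi\|_{TV}\le CNK^{-1/2}e^{-cK\chi t}+8N(1+t)\,e^{-B^2/(4K)}.$$

Suppose that the frequencies are uniform and also $K\le1/\ln N$. Enlarge $B$ to at least $5$, and take $t$ to be a large multiple of $NK^{-1}\ln(N/K)$. The distance is then $O(1/N)$, after $O(K^{-1}\ln(N/K))$ games per player.

**Proof:** Put $x=R/K\in\mathbb Z^N$.

**Localisation.** Run a stationary copy $\tilde R$ with the same matches and results, using the same uniform variables to decide the transfers. The transfer probability decreases with the lead, and the steps of $x$ are $0$ or $\pm1$. So each update preserves the coordinatewise order on $\mathbb Z^N$. It also commutes with adding a constant to all coordinates. Hence $\|R^s-\tilde R^s\|_\infty$ does not increase.

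By (5), outside an event of probability $\varepsilon=4N(1+t)e^{-B^2/(4K)}$, we have $\|\tilde R^s\|_\infty\le2B$ for all $s\le t$. Then also $\|R^s\|_\infty\le4B$.

**An auxiliary chain.** Let $\ell=\lceil4B/K\rceil$, $m=\ell+\lceil1/K\rceil$ and $I=\{-\ell-1,\dots,\ell\}$. Put $u(k)=(k+m+1)e^{-Kk}$ on $I$, and extend $u$ by its end values to all $k\ge-m$. This function is nonincreasing, because $k+m+1\ge1/K$ on $I$. Also $c/K\le u\le C/K$.

For $x$ with all $x_i\ge-m$, define
$$\omega(x)=Z^{-1}\prod_i\prod_{k=-m}^{x_i-1}\frac{e^{\rho_i}u(k)}{k+m+1}.$$
Choose $Z$ so that $\omega$ restricts to a probability $\Pi^*$ on $\{\sum x_i=0\}$.

Below, $y$ ranges over the integer vectors with all $y_i\ge-m$ and $\sum y_i=-1$. Consider the $\Pi^*$-reversible chain whose equilibrium flux between $y+e_i$ and $y+e_j$ is $c_{ij}\,\omega(y)J_{ij}(y)$, where
$$J_{ij}(y)=\frac1{(e^{-\rho_i}+e^{-\rho_j})(e^{Ky_i}+e^{Ky_j})}\quad\text{if }y_i,y_j\in I,\qquad J_{ij}(y)=1\quad\text{otherwise}.$$
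We have $J_{ij}\ge c$. If $\|y+e_j\|_\infty\le\ell$, the rate from $y+e_j$ to $y+e_i$ is $c_{ij}\,\sigma(\rho_i-\rho_j)\,\sigma(K(y_j-y_i))$. This is the rate of the rounded rule.

**Entropy.** We follow Cryan, Guo and Mousa [7]. Place $x_i+m$ particles at site $i$, and label these $r=Nm$ particles uniformly at random. For a positive density $f$, let $h_k$ be the relative entropy of the first $k$ positions under $f\Pi^*$ with respect to their law under $\Pi^*$.

We use a result of Brändén and Huh [17, Theorem 3.14 and Section 2.2]. If $\varphi_1,\dots,\varphi_N$ are concave sequences and
$$F(w)=\sum_{|a|=r}e^{\sum_i\varphi_i(a_i)}\,\frac{w^a}{a!},$$
then the Hessian at $(1,\dots,1)$ of each partial derivative of $F$ of order at most $r-2$ has exactly one positive eigenvalue.

Since $u$ is nonincreasing, the generating polynomial of $x+m$ under $\Pi^*$ has this form. Given the first $k$ positions, the law of the next two, $(\zeta,\zeta')$, is proportional to one of these Hessians. The reverse Cauchy–Schwarz inequality therefore gives $\mathbb E\,g(\zeta)g(\zeta')\le(\mathbb E\,g(\zeta))^2$ for all $g\ge0$.

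Take for $g$ the conditional density of $\zeta$ under $f\Pi^*$. The variational formula for entropy shows that the conditional relative entropy of $(\zeta,\zeta')$ is at least twice that of $\zeta$. By the chain rule, $h_{k+2}-h_k\ge2(h_{k+1}-h_k)$. So $(h_k)$ is convex, and $h_0=0$ gives $h_r\le r(h_r-h_{r-1})$.

Under $\Pi^*$, the first $r-1$ particles form $y$ and the last sits at $i$ with probability $\omega(y)e^{\rho_i}u(y_i)/r$. Put $\Phi(s,a)=s\ln(s/a)-s+a\ge0$. Then
$$\operatorname{Ent}_{\Pi^*}f=h_r\le\sum_y\omega(y)\,\min_{a>0}\sum_ie^{\rho_i}u(y_i)\,\Phi\big(f(y+e_i),a\big).$$
Bound $e^{\rho_i}u$ by $C/K$, and apply (8) to $i\mapsto f(y+e_i)$ for each $y$. This reduction to one particle is borrowed from Hermon and Salez [12]. We obtain
$$\operatorname{Ent}_{\Pi^*}f\le\frac{C}{K\chi}\,\mathcal E(f,\ln f),$$
where $\mathcal E$ is the Dirichlet form of the auxiliary chain. Its relative entropy therefore decays like $e^{-cK\chi t}$.

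The weights of any two labelled configurations differ by a factor at most $C^r$. Hence $\ln(1/\min\Pi^*)\le r(C+\ln N)\le CN^2/K$. By Pinsker's inequality, auxiliary chains with any two initial laws are within $CNK^{-1/2}e^{-cK\chi t}$ in total variation at time $t$.

Finally, each of $R/K$ and $\tilde R/K$ can be coupled to agree with an auxiliary chain until it leaves $[-\ell,\ell]^N$. These two couplings add at most $2\varepsilon$. $\square$

## Conclusion

Changing the bonus function cannot produce the limit conjectured in [13]. Random rounding does produce it. The rounded rule has an explicit G function for any number of Bradley–Terry players, its mean ratings sort them correctly from an equal start, and the variance of a rating difference is linear in $K$ up to an exponentially small term. Among regular rules, convergence in law characterises both this rule and the logistic model.

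The rounding adds noise. The variance of a rating difference is about $2K$, whereas linearising the classical logistic rule gives about $K$.

Two questions are not settled here. Theorem 4.2 covers real ratings only, so another integer rule might have convergent means without converging in law. We also make no claim about sorting when the win probabilities do not come from strengths.
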